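# Nonstochastic Bandits with Delay-Dependent Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits in which an arm pays more the longer it has rested, and an oblivious adversary may change the recovery curves of all $k$ arms at every round. The benchmark is the best *playlist*: a set of arms played cyclically from a random starting point. General methods for payoffs with memory give regret of order $T^{2/3}$ after $T$ rounds, and this rate is known to be unavoidable if the benchmark also optimizes the position of each arm. We give an efficient algorithm with regret $O(\sqrt{kT\ln T})$ against the playlists of any given length, which is optimal up to the logarithm for all lengths up to $k/2$. Against all $2^k-1$ playlists its regret is $\widetilde O(k\sqrt T)$. When the curves are arbitrary but constant over time, a second algorithm competes with all playlists at the optimal rate $\widetilde O(\sqrt{kT})$, up to lower-order terms. This solves an open problem of Cella and Cesa-Bianchi without their parametric assumptions. We also show that playlists approximate the best periodic schedule within a logarithmic factor, and that competing with all periodic schedules costs $\widetilde\Omega(T^{2/3})$ already with four arms.

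## 1 Introduction

A listener tires of a genre that is played too often, and the listener's tastes also change for reasons unrelated to the recommendations. Bandit theory treats these two effects separately. Delay-dependent bandits model fatigue and assume that tastes are fixed. Nonstochastic bandits (Auer et al., 2002) allow tastes to change arbitrarily and ignore fatigue. When both effects are present, current payoffs depend on past actions, and the known techniques for policy regret give the slow rate $T^{2/3}$ (Arora et al., 2012). The usual reason is that changing policy has a cost (Dekel et al., 2014).

Our starting point is the B2DEP model of Cella and Cesa-Bianchi (2020), in which payoffs are stationary and all arms share one recovery function. Their benchmark is the best *ranking policy*, which cycles over the top $m$ arms. They obtain regret $\widetilde O(\sqrt{kT})$ when the ordering of the arms is known, and ask for an algorithm that learns the ordering and the cutoff $m$ together. To explain one of their experiments, they also observe that alternating between two optimal ranking policies does no harm (their Fact 1).

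In this paper we show that the phenomenon behind this observation is strong enough to remove the stochastic assumption altogether. We let an adversary choose a nondecreasing recovery curve for each arm and each round, and we compete with the best cycle over an arbitrary set of arms.

In Section 4 we prove two lower bounds. Regret $\sqrt{kT}$ is necessary even for a single playlist length, and regret of order $T^{2/3}$ is necessary against general periodic schedules. In Section 5 we show that playlists lose at most a factor $O(\ln k)$ against those schedules, whereas ranking policies can lose a factor $\sqrt k$.

Section 6 contains our main result: regret $O(\sqrt{kT\ln T})$ against the playlists of one length, and $\widetilde O(k\sqrt T)$ against all playlists. Thus, for a given length, fatigue and adversarial tastes together cost essentially no more than an ordinary stochastic bandit.

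In Section 7 we return to stationary payoffs and to the question of Cella and Cesa-Bianchi. With arbitrary curves, the values of the playlists depend on $k^2$ unknown numbers, which suggests regret $k\sqrt T$. We show that $\widetilde O(\sqrt{kT})$ is attainable.

## 2 Related works

The closest adversarial result is by Cesa-Bianchi et al. (2026a). They study blocking bandits, where a pulled arm is unavailable for a fixed time, and prove that the minimax regret against periodic policies is of order $T^{2/3}$. Their benchmark chooses both the arms and the position of each arm in the period. Ours chooses the arms and averages over the starting point. It is therefore weaker, although the two coincide for stationary payoffs. Theorem 3 shows that this averaging suffices to recover the rate $\sqrt{kT}$. Bishop et al. (2020) study adversarial blocking with approximate benchmarks and bounded variation.

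For stationary recovery curves, Kleinberg and Immorlica (2018), Basu et al. (2019), Simchi-Levi et al. (2021) and Papadigenopoulos et al. (2022) give efficient algorithms competing with a fraction of the optimal payoff. The regret bound of Simchi-Levi et al. is $\widetilde O(k\sqrt T)$. Laforgue et al. (2022) obtain $\widetilde O(kT^{3/4})$ against the optimal policy by solving integer programs.

With equal blocking times and stationary payoffs, the problem is a combinatorial semi-bandit (Basu et al., 2019). This reduction does not let one apply adversarial semi-bandit bounds (Audibert et al., 2014), for a reason explained in Section 3.

Section 6 uses a principle that Cesa-Bianchi et al. (2026b) introduced for feedback graphs with switching costs: reacting to observations inside a batch earns a gain that pays for the second moment of the batch estimates. There the obstacle is the price of changing action. Here it is that each arm is seen at only one position of the cycle, and the constructions that overcome this (Lemmas 3–5) are new. We also use log-barrier and hybrid regularizers (Foster et al., 2016; Bubeck et al., 2018), doubly robust estimates (Dudík et al., 2011), and a variant of the multiscale noise of Dekel et al. (2014).

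## 3 The nonstochastic setting

Let $\mathcal K=\{1,\dots,k\}$ with $k\ge2$. Before the game, an adversary fixes nondecreasing functions $\mu_{i,t}:\{1,2,\dots,\infty\}\to[0,1]$ for all arms $i$ and rounds $t\le T$. The *delay* of a pull is the number of rounds since the previous pull of the same arm, or $\infty$ if there is none. If the agent pulls $i$ in round $t$ with delay $\tau$, it receives and observes $X_t\in[0,1]$. This payoff is drawn independently from a distribution that depends only on $(i,t,\tau)$ and has mean $\mu_{i,t}(\tau)$. Nothing else is revealed.

An instance is *stationary* if $\mu_{i,t}=\mu_i$ for all $t$. B2DEP is the stationary case $\mu_i(\tau)=(1-f(\tau)\mathbb I\{\tau\le d_i\})\mu_i(\infty)$ with $f$ nonincreasing.

If a periodic schedule pulls $i$ with delay $\tau$ in a fraction $x_{i,\tau}$ of the rounds, its *value* is $\sum_t\sum_{i,\tau}x_{i,\tau}\mu_{i,t}(\tau)$. Up to the first pull of each arm, this is its expected payoff from a uniformly random starting point. A *playlist* is a nonempty set $S\subseteq\mathcal K$ played cyclically, and its value is
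$$G_T(S)=\sum_{t=1}^T\frac1{|S|}\sum_{i\in S}\mu_{i,t}(|S|).$$
For a set $\mathcal M\subseteq\mathcal K$ of lengths, the regret is
$$R_T(\mathcal M)=\max_{|S|\in\mathcal M}G_T(S)-\mathbb E\sum_{t=1}^TX_t .$$
Ranking policies are playlists, so $R_T(\mathcal K)$ bounds the regret against the best of them. We assume $T\ge k$ throughout, and all implied constants are absolute.

The observation of Cella and Cesa-Bianchi extends to all playlists.

**Lemma 1.** *After any history, if the arms of $S$ are pulled once each, least recently used first, then every pull has delay at least $|S|$.*

*Proof.* Between its previous pull and its new pull, the $j$-th arm sees the previous pulls of the $|S|-j$ arms that follow it and the new pulls of the $j-1$ arms that precede it. ∎

Changing playlist is therefore free, but a second difficulty remains. While a playlist of length $m$ is repeated, each arm is observed in only one residue class modulo $m$, and the adversary may treat it differently in the other classes. Reshuffling the order is not free, because it shortens some delays. An agent that reshuffles and updates once every $L$ rounds gets the usual bound $T/L+\sqrt{LT}$, which is again of order $T^{2/3}$.

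We often draw a set with marginals $p\in[0,1]^k$, where $\sum_ip_i=m$ is an integer. We do this by systematic sampling (Madow, 1949): cut $[0,m)$ into intervals of lengths $p_i$, and select those that meet $U+\mathbb Z$, with $U$ uniform in $[0,1)$. The set has size $m$ and takes at most $k$ values.

## 4 Hardness results

The first part of the next theorem fixes the rate we should aim for. The second part shows that this rate cannot be extended from playlists to all periodic schedules. The proof is in the supplementary material.

**Theorem 1.**

*(a) If $m\le k/2$, every agent has $R_T(\{m\})\ge\sqrt{kT}/1600$ on some stationary instance.*

*(b) For every agent there is a four-armed instance on which the value of some schedule of period six exceeds the agent's expected payoff by $\Omega(T^{2/3}/\ln T)$.*

Monotonicity is also necessary for regret $\sqrt T$. Without it, the adversary could add a bonus to every pull with delay one. This is a switching cost, and the lower bound of Dekel et al. (2014) applies.

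## 5 Approximating the optimal schedule

A playlist cannot rest an arm for more than $k$ rounds, so in this section we assume that all curves are constant for $\tau\ge k$.

**Theorem 2.** *Every periodic schedule has value at most $2(\lceil\log_2k\rceil+1)\max_SG_T(S)$. The order $\ln k$ cannot be improved, even in B2DEP.*

*Proof.* Let $\bar\mu_i=\sum_t\mu_{i,t}$. Assign each delay $\tau$ to the class $m=\min\{k,2^{\lceil\log_2\tau\rceil}\}$. Then $\bar\mu_i(\tau)\le\bar\mu_i(m)$ and $\tau\ge m/2$.

Fix a class $m$, and let $x_i$ be the frequency of the pulls of $i$ in this class. The vector $mx/2$ lies in $[0,1]^k$ and has sum at most $m$. Hence it is dominated by the marginals of a random set of size $m$, and $\sum_ix_i\bar\mu_i(m)\le2\max_SG_T(S)$. Summing over the classes gives the bound.

For tightness, let $k=2^J$ and $f\equiv1$. Arm $j\le J$ has baseline $2^j/k$ and $d_j=2^j-1$, and the other arms pay zero. Pulling $j$ at the odd multiples of $2^{j-1}$ earns $J/k$ per round, while every playlist earns less than $2/k$. ∎

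Ranking policies have no such guarantee. Take $f\equiv1$, $\lfloor\sqrt k\rfloor$ arms with baseline $1$ and $d_i=k-1$, one arm with baseline $1/2$ and $d_i=1$, and zero payoffs elsewhere. Every ranking policy earns $O(k^{-1/2})$ per round, while a playlist of length two earns $1/4$.

## 6 Learning the best playlist against an adversary

Fix $\mathcal M$, and let $M=\max\mathcal M$ and $\nu=\sum_{m\in\mathcal M}M/m$. Our algorithm runs mirror ascent over mixtures of playlists, with one update per epoch of $L\ge M$ rounds. Some epochs *measure* differences between payoffs, and the others *bet* on the same differences. The gains from the bets cancel the stability term of mirror ascent.

**Mixtures.** For a random playlist, let $q_m$ be the probability that its length is $m$. Let $y_{m,i}$ and $z_{m,i}$ be the probabilities that its length is $m$ and that it does or does not contain $i$. The vectors $x=(y,z)$ form the polytope $\mathcal P$ defined by
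$$y,z\ge0,\qquad y_{m,i}+z_{m,i}=q_m,\qquad\sum_iy_{m,i}=mq_m,\qquad\sum_{m\in\mathcal M}q_m=1.$$
The coordinates $z_{k,i}$ vanish identically and are omitted. We write $p_{m,i}=y_{m,i}/q_m$ and $v_{m,i}=p_{m,i}(1-p_{m,i})$.

We work in $\mathcal P'=(1-1/T)\mathcal P+x^\circ/T$, where $x^\circ$ has uniform $q$ and $p_{m,i}=m/k$. In $\mathcal P'$, all $y_{m,i}/m$ and $z_{m,i}$ are at least $1/(k^2T)$. For a second point $x'$ and $m<k$, define
$$\xi_{m,i}=\frac{y'_{m,i}}{y_{m,i}}-\frac{z'_{m,i}}{z_{m,i}},\qquad\Delta_{m,i}=y'_{m,i}-p_{m,i}q'_m=q_mv_{m,i}\xi_{m,i},\tag{1}$$
and let $\Delta_{k,i}=0$. Then $\sum_i\Delta_{m,i}=0$ and $\sum_{m,i}|\Delta_{m,i}|\le2M$.

Let $\Psi$ be a convex regularizer with Bregman divergence $B_\Psi$. Mirror ascent starts at the minimizer $x_1$ of $\Psi$ over $\mathcal P'$. Given a linear estimate $\widehat F_j$, it moves to the point $x_{j+1}$ attaining
$$\Gamma_j=\max_{x'\in\mathcal P'}\big\{\widehat F_j(x'-x_j)-B_\Psi(x',x_j)\big\}.$$
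First-order optimality gives $\widehat F_j(u-x_j)\le B_\Psi(u,x_j)-B_\Psi(u,x_{j+1})+\Gamma_j$ for all $u\in\mathcal P'$. Therefore
$$\sum_j\widehat F_j(u-x_j)\le\Psi(u)-\Psi(x_1)+\sum_j\Gamma_j.\tag{2}$$

**Epochs.** Each pull is made on behalf of a length $m$. Its *nominal payoff* is $\mu_{i,t}(m)$, which is a lower bound on its expected payoff whenever the delay is at least $m$. The pull is *calibrated* if the delay is exactly $m$. With $t$ ranging over one epoch, we write
$$r_{m,i}=\frac1m\sum_t\mu_{i,t}(m),\qquad G(S)=\sum_{i\in S}r_{|S|,i},\qquad F(x)=\sum_{m,i}y_{m,i}r_{m,i}.$$
All statements about an epoch hold conditionally on any previous history.

**Bets.** Suppose two options pay $a_t,b_t\in[0,1]$ at steps $t=1,\dots,h$. A *bet* starts with an option chosen by a fair coin, and draws a uniform step $s$. At step $s$ it observes $X\in[0,1]$, whose mean is the payoff of the current option. For the remaining steps it keeps this option with probability $(1+X)/2$, and otherwise it takes the other one.

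**Lemma 2.** *Let $D=\sum_t(a_t-b_t)$. In expectation a bet earns at least $\frac12\sum_t(a_t+b_t)+D^2/(8h)-1$. If $X$ has the wrong mean for $h_0$ values of $s$, the bound decreases by at most $h_0$.*

*Proof.* Let $\delta_t=a_t-b_t$. Given $s$, the first option is followed after $s$ with probability $\frac12+\delta_s/4$. The gain over the average of the two options is thus
$$\frac1{4h}\sum_{s<t}\delta_s\delta_t=\frac{D^2-\sum_t\delta_t^2}{8h}.$$
Each exceptional $s$ has probability $1/h$ and changes the payoff by at most $h$. ∎

**Comparing arms.** A *seating* is a family of $m$ disjoint *seats*, each holding one or two arms. The *share* of an arm is $1$ if it sits alone, $1/2$ if it sits with another arm, and $0$ if it has no seat. The next lemma, proved in the supplementary material, lets us run many comparisons at once without changing the marginals.

**Lemma 3.** *Let $p\in(0,1)^k$ have integer sum $m$, and let $v_i=p_i(1-p_i)$ and $V=\sum_iv_i$. In polynomial time one can draw a seating in which arm $i$ has expected share $p_i$, and each pair $\{i,j\}$ is a seat with probability exactly $v_iv_j/(12V)$.*

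For $m=k$ we seat every arm alone. Given a seating, we assign the seats to the residue classes modulo $m$ by a uniformly random bijection. In each round we pull an arm of the corresponding seat. A seat $\{i,j\}$ is visited $h\le2L/m$ times, and we let $D_{ij}$ be the sum of $\mu_{i,t}(m)-\mu_{j,t}(m)$ over these visits.

To *bet*, each two-arm seat runs its own bet between its arms. To *measure*, each two-arm seat chooses its arm by a fresh fair coin at every visit and returns $Y_{ij}=4\sum\pm X_t$. This sum runs over the visits that repeat the arm of the previous visit in the epoch, with sign $+$ for $i$ and $-$ for $j$.

**Lemma 4.** *Fix a seating with shares $s_i$. Measuring earns at least $\sum_is_ir_{m,i}-O(m)$ in expectation, and*
$$|Y_{ij}|\le\frac{8L}m,\qquad|\mathbb EY_{ij}-r_{m,i}+r_{m,j}|\le1,\qquad\mathbb EY_{ij}^2=O\Big(\mathbb ED_{ij}^2+\frac Lm\Big).$$
*Betting earns at least $\sum_is_ir_{m,i}+\frac m{16L}\sum_{\{i,j\}}\mathbb ED_{ij}^2-O(m)$.*

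*Proof.* Each arm belongs to at most one seat. Hence all delays are multiples of $m$, except for at most $2m$ first pulls. The payoff bounds follow from the uniform assignment and from Lemma 2 with $h_0=1$.

The pulls counted in $Y_{ij}$ are calibrated. Given the assignment, each term after the first visit has mean $\mu_{i,t}(m)-\mu_{j,t}(m)$, and nonadjacent terms are independent. Thus $Y_{ij}$ has conditional mean within $1$ of $D_{ij}$ and conditional variance $O(h)$. Finally, $\mathbb ED_{ij}=r_{m,i}-r_{m,j}$. ∎

**Comparing lengths.** Two cycles of different lengths may realign only after about $M^2$ rounds. Nevertheless, we can compare them at a cost of $O(M)$.

**Lemma 5.** *Let $|S|=m<n=|S'|\le M$. There are a random variable $D$ and two ways of playing an epoch with the following properties. Measuring earns at least $\frac12(G(S)+G(S'))-O(M)$ in expectation and returns $Y$ with*
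$$|Y|\le10L,\qquad|\mathbb EY-G(S)+G(S')|\le2M,\qquad\mathbb EY^2=O(\mathbb ED^2+LM).$$
*Betting earns at least $\frac12(G(S)+G(S'))+\mathbb ED^2/(8L)-O(M)$.*

*Proof.* Form $m$ seats, each with one arm of $S$ and one arm of $S'$. An arm of $S\cap S'$ fills both roles of its seat, and no arm has two seats. The remaining $n-m$ arms of $S'$ are *extras*. Place the seats on $\mathbb Z_m$ in uniformly random order. Let $H$ be the subgroup of $\mathbb Z_m$ generated by $n$, and put a pointer at a uniform element of $H$.

Cut time into blocks of $n$ rounds, with a uniformly random offset. Block $0$ contains the first round of the epoch, and pulls that fall outside the epoch are only simulated. There are two types of block.

- A *short* block repeats $n$ times: pull the $S$-arm at the pointer and advance the pointer.
- A *long* block pulls the extras in a fixed order, and then repeats $m$ times: pull the $S'$-arm at the pointer and advance the pointer.

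Consecutive visits to a seat are $m$ pointer steps apart. If the later visit is in a long block, the extras of that block also lie between them. The extras keep their positions in a block. Hence, apart from the first pull of each arm, delays are at least $m$ in short blocks and at least $n$ in long blocks. A block that follows a complete block of the same type is calibrated. A short block moves the pointer by $n$ and a long block moves it by $0$ modulo $m$, so every block starts in $H$.

Let $\sigma$ consist of the order and the offset. Let $a_j(\phi)$ and $b_j(\phi)$ be the nominal payoffs of block $j$ within the epoch, if it starts at $\phi$ and is short or long. Let $\bar a_j,\bar b_j$ be their averages over $\phi\in H$, and put $D=\sum_j(\bar a_j-\bar b_j)$, which is a function of $\sigma$. Averaging over $\sigma$, the arm pulled at a given round is uniform in $S$ for a short block and uniform in $S'$ for a long block. Therefore $\mathbb E\sum_j\bar a_j=G(S)$ and $\mathbb E\sum_j\bar b_j=G(S')$.

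*Betting.* Given $\sigma$, run a bet between "all blocks short" and "all blocks long". After the decision, redraw the initial pointer and join the resulting schedule. Only the first $n$ rounds and the $n$ rounds after the decision may be uncalibrated. Lemma 2, applied to the nominal payoffs averaged over the pointer, gives the claim.

*Measuring.* Collect the blocks into *groups* of five, and the groups into *segments* of $m$. Independently for each segment, let $J$ be a uniform element of $\{0,\dots,m-1\}$ plus a fair bit. Give three short blocks to $J$ randomly chosen groups and two to the other groups, and order each group at random. Every block is then short with probability $1/2$, which proves the payoff bound. Moreover, a segment moves the pointer by $Jn$ modulo $m$, which is uniform in $H$.

Let $\alpha_j$ be the indicator that blocks $j-1$ and $j$ are both short, divided by the probability of this event given the number of short blocks in each group. This probability is at least $1/10$. Define $\beta_j$ in the same way for long blocks. We return
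$$Y=\sum_{j\ge2}(\alpha_j-\beta_j)\sum_{t\in\text{block }j}X_t ,$$
so $|Y|\le10L$. Let $\phi_j$ be the pointer at the start of block $j$, and write $Y=Y_0+Y_1+Y_2$, where
$$Y_1=\sum_{j\ge2}(\alpha_j\bar a_j-\beta_j\bar b_j),\qquad Y_2=\sum_{j\ge2}\Big(\alpha_j\big(a_j(\phi_j)-\bar a_j\big)-\beta_j\big(b_j(\phi_j)-\bar b_j\big)\Big).$$
The remainder $Y_0$ is payoff noise, with mean zero and variance $O(L)$. Given $\sigma$ and the counts, the groups are independent. Hence $Y_1$ has conditional mean within $2n$ of $D$ and conditional variance $O(Ln)$.

It remains to bound $Y_2$. Each term has mean zero, because $\phi_j$ is uniform in $H$ given $\sigma$ and all block types. Suppose a whole segment lies strictly between blocks $j$ and $j'-1$. Condition on $\sigma$, the initial pointer, and all other segments. Then term $j$ and the weights $\alpha_{j'},\beta_{j'}$ are fixed, while $\phi_{j'}$ is still uniform in $H$. So the two terms are uncorrelated, and each term is correlated with only $O(m)$ others.

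To bound one term, we use the random order. For a uniform permutation $\pi$ of $m\ge2$ elements and any matrix $A$, the variance of $\sum_lA(l,\pi(l))$ is at most $\sum_{l,l'}A(l,l')^2/(m-1)$ (Hoeffding, 1951). For a fixed offset and a fixed $\phi$, both $a_j(\phi)$ and $b_j(\phi)$ have this form up to a constant, with entries in $[0,2n/m]$. Their variances are thus $O(n^2/m)$, and their means do not depend on $\phi$. Centering at $\bar a_j$ or $\bar b_j$ instead of the mean can only decrease the mean square over $\phi\in H$. Hence each term has second moment $O(n^2/m)$, and for $m=1$ it vanishes.

There are $O(L/n)$ terms, so $\mathbb EY_2^2=O\big(m\cdot\frac Ln\cdot\frac{n^2}m\big)=O(Ln)$. ∎

We can now state the algorithm. For a large absolute constant $C$, let
$$L=\left\lceil M\sqrt{\frac T{\nu k\ln T}}\right\rceil,\qquad\Psi(x)=-\sum_{m\in\mathcal M}\frac{CL}m\sum_i(\ln y_{m,i}+\ln z_{m,i}).$$

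> **Algorithm 1.** In each epoch, with current point $x$:
>
> 1. Choose between measuring and betting with a fair coin. Choose between steps 2 and 3 with another fair coin.
> 2. *(Arms.)* Draw $m\sim q$ and a seating for $p_m$, and play as in Lemma 4. When measuring, set $\widehat F(x')=48\sum_{\{i,j\}}Y_{ij}(\xi_{m,i}-\xi_{m,j})$, summing over the two-arm seats.
> 3. *(Lengths.)* Draw two independent lengths from $q$ and call them $m\le n$. Draw $S,S'$ with marginals $p_m,p_n$. If $m=n$, play $S$ from a random starting point. Otherwise play as in Lemma 5 and, when measuring, set $\widehat F(x')=2Y(q'_m/q_m-q'_n/q_n)$.
> 4. Take a mirror ascent step, with $\widehat F=0$ if it has not been set.

**Theorem 3.** *On every instance, Algorithm 1 guarantees $R_T(\mathcal M)=O(\sqrt{\nu kT\ln T})$. In particular,*
$$R_T(\{m\})=O\big(\sqrt{kT\ln T}\big)\qquad\text{and}\qquad R_T(\mathcal K)=O\big(k\sqrt{T\ln k\ln T}\big).$$

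The theorem needs no ordering of the arms, no bound on recovery times, and no limit on how fast payoffs change. Each update is a convex program in $O(k^2)$ variables. The bound for $\mathcal M=\{m\}$ also holds for blocking bandits in which pulls of an arm must be $m$ rounds apart and rounds may be skipped. Indeed, only the first pull of an arm in an epoch can be blocked, and the analysis does not use its payoff.

*Proof.* We may assume $T\ge\nu k\ln T$, so that $L\ge M$. Fix $u\in\mathcal P'$. We claim that in every epoch
$$\mathbb E\widehat F(u-x)\ge F(u)-F(x)-O(M),\tag{3}$$
$$\mathbb E[\text{payoff}]\ge F(x)+\mathbb E\Gamma-O(M).\tag{4}$$

For (3), take $x'=u$ in (1) and note that $\widehat F(x)=0$. With $\bar r_m=\sum_ip_{m,i}r_{m,i}$ we have
$$F(u)-F(x)=\sum_{m,i}\Delta_{m,i}r_{m,i}+\sum_m(q'_m-q_m)\bar r_m .$$
Ignore for a moment the bias of the measurements, and let $V_m=\sum_iv_{m,i}$. By Lemmas 3 and 4, step 2 contributes
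$$\sum_{m<k}q_m\sum_{i<j}\frac{v_{m,i}v_{m,j}}{V_m}(r_{m,i}-r_{m,j})(\xi_{m,i}-\xi_{m,j})=\sum_{m,i}\Delta_{m,i}r_{m,i}$$
to $\mathbb E\widehat F(u)$, where we used $\sum_iv_{m,i}\xi_{m,i}=0$. The bias changes this by at most $\sum_{m,i}|\Delta_{m,i}|\le2M$. By Lemma 5, step 3 contributes
$$\sum_{m<n}(\bar r_m-\bar r_n)(q'_mq_n-q_mq'_n)=\sum_m(q'_m-q_m)\bar r_m ,$$
again up to $2M$. This proves (3).

For (4), write $\Psi=-\sum_lw_l\ln x_l$. If $\widehat F(x')=\sum_lc_lx'_l/x_l$ with $|c_l|\le w_l/2$, then maximizing each coordinate separately gives
$$\Gamma\le\sum_l\big(-c_l-w_l\ln(1-c_l/w_l)\big)\le\sum_lc_l^2/w_l .$$

In step 2, each two-arm seat has four coordinates of its own, with coefficients $\pm48Y_{ij}$ and weight $CL/m$. For large $C$ the condition on the coefficients holds. By Lemma 4, given the seating,
$$\mathbb E\Gamma\le\frac{O(1)}C\Big(\frac mL\sum_{\{i,j\}}\mathbb ED_{ij}^2+m\Big).$$

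In step 3 we substitute $q'_m=\frac1k\sum_i(y'_{m,i}+z'_{m,i})$, and similarly for $n$. This gives at most $4k$ coefficients of size at most $2|Y|/k$, with weights at least $CL/k$. The condition holds again. By Lemma 5, given $S$ and $S'$,
$$\mathbb E\Gamma\le\frac{O(1)}C\Big(\frac{\mathbb ED^2}L+M\Big).$$

Each seating and each pair $(S,S')$ is used for betting as often as for measuring. For large $C$, the betting gains in Lemmas 4 and 5 therefore cover $\mathbb E\Gamma$ up to $O(M)$. The linear terms in those lemmas average to $F(x)$. This proves (4).

Now let $u$ be the image in $\mathcal P'$ of the best playlist, which loses at most $1$ in value. Sum (3) and (4) over the complete epochs, apply (2), and charge $L$ for the last epoch. We obtain
$$R_T(\mathcal M)\le\Psi(u)-\Psi(x_1)+O\Big(\frac{MT}L+L\Big)=O\Big(\frac{\nu kL\ln T}M+\frac{MT}L\Big).$$
The choice of $L$ gives the bound. For one length $\nu=1$, and for all lengths $\nu=O(k\ln k)$. ∎

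## 7 Learning the arms and the cutoff together

We now assume that the instance is stationary, and that the agent knows a number $d$ such that $\mu_i(\tau)=\mu_i(\infty)$ for all $i$ and all $\tau\ge d$. Cella and Cesa-Bianchi assume such a bound in order to rank the arms. The curves are otherwise arbitrary.

To reach the rate $\sqrt{kT}$, different lengths must share observations. By monotonicity, a pull with delay $\tau$ is an optimistic sample for every length $m\le\tau$. Optimism costs nothing as long as the payoffs credited to the various lengths add up to the payoff actually earned. When the agent is unsure whether an arm belongs in a playlist, it sometimes skips the arm, which produces pulls with long delays. We show that these pulls provide just enough room for the sharing.

The algorithm plays in *units*. Given $x\in\mathcal P'$ with $\mathcal M=\mathcal K$, let $\ell=3/\sum_m(q_m/m)\le3k$. A unit draws a length $m$ with probability $\ell q_m/(3m)$, and two independent sets $S,S'$ with marginals $p_m$. It then makes three passes, over $S$, $S$ and $S'$, each ordered as in Lemma 1. Its expected duration is $\ell$.

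The pulls of $S'\setminus S$ are called *rested*, and they have delay greater than $2m$. All other pulls have delay at least $m$. The expected numbers of pulls and of rested pulls of arm $i$ made with length $m$ are $\ell a_{m,i}$ and $\ell b_{m,i}$, where
$$a_{m,i}=\frac{y_{m,i}}m,\qquad b_{m,i}=\frac{q_mv_{m,i}}{3m}\le\frac{a_{m,i}}3 .$$

**Sharing the pulls.** Fix an arm $i$ and an *octave* $\{2^s,\dots,2^{s+1}-1\}\cap\mathcal K$ of lengths. In this construction, sums over lengths are restricted to the octave.

Start with a reservoir containing mass $\sum_mb_{m,i}$ of type "rested". Go through the lengths $m$ in decreasing order. At step $m$, add mass $a_{m,i}-b_{m,i}$ of type "not rested, length $m$". The total mass is now
$$W_{m,i}=a_{m,i}+\sum_{n<m}b_{n,i}.$$
Remove a fraction $a_{m,i}/W_{m,i}$ of what remains of each type. The reservoir is empty after the last step.

For a pull $t$ of arm $i$ made with a length in the octave, let $\omega_{m,i}(t)$ be the fraction of the original mass of its type that is removed at step $m$. For all other pulls let $\omega_{m,i}(t)=0$. By construction,
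$$\sum_{m,i}\omega_{m,i}(t)=1,\qquad\omega_{m,i}(t)\le\frac{a_{m,i}}{W_{m,i}},\qquad\mathbb E\sum_t\omega_{m,i}(t)=\ell a_{m,i},\tag{5}$$
and $\omega_{m,i}(t)>0$ only if pull $t$ has delay at least $m$.

Let $\eta=(kT\ln T)^{-1/2}$ and $\Psi(x)=\Phi(x)/\eta-36k\sum_l\ln x_l$, where
$$\Phi(x)=\sum_mq_m\ln q_m+\sum_{m,i}\frac{q_m}m\big(p_{m,i}\ln p_{m,i}+(1-p_{m,i})\ln(1-p_{m,i})\big).$$

> **Algorithm 2.**
>
> 1. For each $i$ and each $\tau\le d$, compute the average $\widehat\mu_i(\tau)$ of $\lceil k\ln(2kdT)\rceil$ pulls of $i$ with delay $\tau$. Set $\widehat\mu_i(\tau)=\widehat\mu_i(d)$ for $\tau>d$.
> 2. Until the horizon is reached, play a unit. Let $\widehat\mu_t$ be the estimate for the arm and delay of pull $t$, and compute
> $$Z_{m,i}=\sum_t\omega_{m,i}(t)(X_t-\widehat\mu_t)+\mathbb E\sum_t\omega_{m,i}(t)\widehat\mu_t .$$
> Take a mirror ascent step with $\widehat F(x')=\sum_{m,i}Z_{m,i}\,y'_{m,i}/y_{m,i}$.

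Expectations here are conditional on the history before the unit. They can be computed by enumeration, since $(m,S,S')$ takes at most $k^3$ values.

**Theorem 4.** *On every stationary instance with recovery time at most $d$, Algorithm 2 guarantees*
$$R_T(\mathcal K)=O\Big(\ln k\,\sqrt{kT\ln T}+(k^3+k^2d^2)\ln T\Big).$$

By Theorem 1(a), the leading term is optimal up to logarithmic factors.

*Proof.* We may assume $d\le T$. Step 1 takes $O(k^2d^2\ln T)$ rounds. By Hoeffding's inequality, all its estimates are within $k^{-1/2}$ of their means with probability at least $1-1/T$. We condition on this event.

In each unit, $\mathbb EZ_{m,i}=\mathbb E\sum_t\omega_{m,i}(t)X_t$. By (5) and monotonicity,
$$\mathbb E\widehat F(x)=\mathbb E[\text{payoff}],\qquad\mathbb E\widehat F(x')\ge\ell\sum_{m,i}\frac{y'_{m,i}}m\mu_i(m).\tag{6}$$

We now bound $\Gamma$. Let $x'$ be the next iterate and $\rho=\max_l|x'_l/x_l-1|$. Since $\sum_{m,i}|Z_{m,i}|\le6k$, we have $\widehat F(x'-x)\le6k\rho$. If $\rho\ge1/2$, the barrier gives $B_\Psi(x',x)\ge36k(\rho-\ln(1+\rho))>6k\rho$, which contradicts $\Gamma\ge0$. Hence $\rho<1/2$.

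Writing $\mathrm{kl}$ for the binary relative entropy, it follows that
$$B_\Phi(x',x)=\mathrm{KL}(q'\|q)+\sum_{m,i}\frac{q'_m}m\,\mathrm{kl}(p'_{m,i}\|p_{m,i})\ge\sum_m\frac{(q'_m-q_m)^2}{4q_m}+\sum_{m<k,\,i}\frac{\Delta_{m,i}^2}{16mq_mv_{m,i}} .$$
Here we used $\alpha\ln(\alpha/\beta)-\alpha+\beta\ge(\alpha-\beta)^2/(2\max\{\alpha,\beta\})$. With $Z_m=\sum_iZ_{m,i}$, we also have
$$\widehat F(x'-x)=\sum_m\frac{q'_m-q_m}{q_m}Z_m+\sum_{m,i}\frac{\Delta_{m,i}}{y_{m,i}}Z_{m,i}.$$
Maximizing each quadratic separately gives
$$\Gamma\le\eta\sum_m\frac{Z_m^2}{q_m}+12\eta\sum_{m,i}\frac{b_{m,i}}{a_{m,i}^2}Z_{m,i}^2 .\tag{7}$$

For the first sum, let $\omega_m(t)=\sum_i\omega_{m,i}(t)\le1$, so that $\mathbb E\sum_t\omega_m(t)=\ell q_m$. The variable $Z_m$ is the sum of three parts.

- The payoff noise has second moment at most $\ell q_m$.
- The error due to $\widehat\mu$ has second moment at most $k^{-1}\cdot3k\cdot\ell q_m$, because a unit has at most $3k$ pulls.
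- The deterministic part is at most $\ell q_m$.

Hence $\sum_m\mathbb EZ_m^2/q_m\le3(4k\ell+\ell^2)=O(k\ell)$.

For the second sum, each arm is pulled at most three times in a unit. Thus (5) gives $\mathbb EZ_{m,i}^2\le6\ell a_{m,i}^2/W_{m,i}+2\ell^2a_{m,i}^2$. Fix an arm and an octave, and let $\varepsilon=1/(k^2T)$. Since $W_{m,i}$ is at least $\varepsilon$ and at least $\sum_{n\le m}b_{n,i}$,
$$\sum_m\frac{b_{m,i}}{W_{m,i}}\le2\sum_m\frac{b_{m,i}}{\varepsilon+\sum_{n\le m}b_{n,i}}\le2\ln(1+1/\varepsilon).$$
There are $k$ arms and $O(\ln k)$ octaves, and $\sum_{m,i}b_{m,i}\le1/3$. Substituting in (7), we get $\mathbb E\Gamma=O(\eta\ell k\ln k\ln T)$.

Let the last unit run to completion, at a cost of at most $3k$. The number of units is a bounded stopping time, so the expected sum of the values $\ell$ equals the expected total duration of the units. Apply (2) and (6) with $u$ the image in $\mathcal P'$ of the best playlist. Since $-\ln(ek^2)\le\Phi\le0$, the regret in step 2 is
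$$O\Big(\frac{\ln k}\eta+k^3\ln T+\eta kT\ln k\ln T\Big).$$
The choice of $\eta$ completes the proof. ∎

## 8 Conclusions

We showed that playlists can be learned at the rate $\sqrt T$ under adversarial delay-dependent payoffs. This rate is lost if one drops monotonicity, lets the benchmark optimize the positions of the arms, or admits all periodic schedules. The dependence on $k$ is optimal up to logarithms for a given length $m\le k/2$ and, in the stationary case with long horizons, for all lengths together.

For adversarial payoffs and all lengths, a factor $\sqrt k$ separates our upper and lower bounds, and we do not know which is right. Our guarantees hold in expectation, and we have not optimized the lower-order terms of Theorem 4. Finally, our algorithms change playlist often. It remains open whether Theorem 4 can be achieved with as few switches as the algorithm of Cella and Cesa-Bianchi.

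## References

- R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.
- J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- S. Basu, R. Sen, S. Sanghavi, and S. Shakkottai. Blocking bandits. *NeurIPS*, 2019.
- N. Bishop, H. Chan, D. Mandal, and L. Tran-Thanh. Adversarial blocking bandits. *NeurIPS*, 2020.
- S. Bubeck, M. Cohen, and Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.
- L. Cella and N. Cesa-Bianchi. Stochastic bandits with delay-dependent payoffs. *AISTATS*, 2020. arXiv:1910.02757.
- N. Cesa-Bianchi, J. Honda, Y. Kuroki, A. Miyauchi, and L. Zierahn. Learning periodic strategies in blocking bandits is as hard as bandits with switching costs. *COLT*, PMLR 336:1001–1021, 2026a.
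- N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco, and T. Koren. The price of partial information with switching costs: a complete characterization for feedback graphs. arXiv:2606.03851, 2026b.
- O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.
- M. Dudík, J. Langford, and L. Li. Doubly robust policy evaluation and learning. *ICML*, 2011.
- D. Foster, Z. Li, T. Lykouris, K. Sridharan, and É. Tardos. Learning in games: robustness of fast convergence. *NeurIPS*, 2016.
- W. Hoeffding. A combinatorial central limit theorem. *Annals of Mathematical Statistics*, 1951.
- R. Kleinberg and N. Immorlica. Recharging bandits. *FOCS*, 2018.
- P. Laforgue, G. Clerici, N. Cesa-Bianchi, and R. Gilad-Bachrach. A last switch dependent analysis of satiation and seasonality in bandits. *AISTATS*, 2022.
- W. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 1949.
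- O. Papadigenopoulos, C. Caramanis, and S. Shakkottai. Non-stationary bandits under recharging payoffs: improved planning with sublinear regret. *NeurIPS*, 2022.
- D. Simchi-Levi, Z. Zheng, and F. Zhu. Dynamic planning and learning under recovering rewards. *ICML*, 2021.

---

# Supplementary Material

## 1 Proof of Theorem 1

**Part (a).** Let $\varepsilon=\sqrt{k/T}/40$. Each arm is independently *good* with probability $\rho=m/(4k)\le1/8$. A pull with delay less than $m$ pays zero. Any other pull has a Bernoulli payoff, with mean $1/2+\varepsilon$ for a good arm and $1/2$ otherwise.

Let $N_i\le2T/m$ be the number of pulls of $i$ with delay at least $m$, and let $n_i=\mathbb E[N_i\mid i\text{ not good}]$. Then $\sum_in_i\le8T/7\le4kT/(7m)$. Pinsker's inequality and $\mathrm{kl}(\frac12\|\frac12+\varepsilon)\le4\varepsilon^2$ give
$$\sum_i\mathbb E[N_i\mid i\text{ good}]\le\sum_i\Big(n_i+\frac{2T}m\,\varepsilon\sqrt{2n_i}\Big)\le0.65\,\frac{kT}m .$$
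Hence the agent earns at most $T/2+0.65\,\varepsilon T/4$ in expectation.

By Markov's inequality, with probability at least $3/4$ a given arm is preceded by fewer than $m$ good arms. So the best playlist contains at least $3m/16$ good arms in expectation, and its expected value is at least $T/2+0.75\,\varepsilon T/4$. The difference is $\varepsilon T/40$.

**Part (b).** Let $T$ be large and, without loss of generality, even. In the *base instance*, every arm pays $0.8$ at delays $\tau\ge6$, arms 1 and 2 pay $0.4$ at delays $2\le\tau\le5$, and all other payoffs are zero. A pull with finite delay pays at most $0.2+0.1\tau$. Call it *tight* if equality holds, which means $\tau=6$, or $\tau=2$ for arm 1 or 2. The schedules $121314$ and $212324$ earn $0.6$ per round.

Call a round *bad* if its pull is not tight, or if some arm is missing from the six rounds ending there. Let $N$ be the number of bad rounds. A pull with finite delay that is not tight falls short of $0.2+0.1\tau$ by at least $0.1\max\{1,\tau-6\}$. The finite delays of an arm sum to the time between its first and last pulls. Summing over the pulls, the base payoff of any sequence is at most $0.6T-N/20+O(1)$.

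Block $b$ consists of rounds $2b-1$ and $2b$. It is *clean* if all rounds within distance 12 of it exist and are not bad. All but $O(N+1)$ blocks are clean.

Around a clean block, each arm keeps its parity, and arms 3 and 4 each fill one residue class modulo 6. If arms 3 and 4 had different parities, each would share its parity with exactly one of arms 1 and 2, which would force a delay of 4. So they have the same parity. It follows that one of arms 1 and 2 is pulled every second round and the other every sixth round.

Let $s_b=-1$ if the last pull with delay 2 before block $b$ was of arm 2, and $s_b=1$ otherwise. In a clean block, $s_b$ identifies the frequent arm and $s_{b+1}=s_b$.

We now perturb the instance. Let $\theta$ be a random sign. In block $b$, the payoffs of arms 1 and 2 at delays $2\le\tau\le5$ become
$$0.4+W_b+\theta\varepsilon+U_{1,b}\qquad\text{and}\qquad0.4+W_b-\theta\varepsilon+U_{2,b},\qquad\text{where }W_b=\sum_{I\ni b}U_I .$$
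Here $I$ ranges over the intervals of a dyadic tree of depth $O(\ln T)$ on the blocks. The variables $U$ are independent centered Gaussians with standard deviation $c/\ln T$.

For any constant $\delta>0$, a small enough $c$ makes all perturbations at most $\delta$ in absolute value with probability $1-O(T^{-4})$. For $\delta\le0.4$ the instance is then valid. We extend the agent arbitrarily to real-valued observations. By the Cauchy–Schwarz inequality, the failure event changes the expected regret by $O(1)$.

The schedule favoured by $\theta$ has expected value $0.6T+\varepsilon T/2$. In a clean block, the agent receives the perturbation of the arm indicated by $s_b$ and no other. In every block, this perturbation has expectation $\varepsilon\,\mathbb E[\theta s_b]$. For small $\delta$, the blocks that are not clean change the total by at most $N/40+O(1)$. Let $P_\theta$ be the law of the game given $\theta$. Since $\mathbb E[\theta s_b]\le\mathrm{TV}(P_1,P_{-1})$, the expected regret is at least
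$$\frac{\varepsilon T}2\big(1-\mathrm{TV}(P_1,P_{-1})\big)+\frac{\mathbb EN}{40}-O(1).\tag{8}$$

To bound the distance, add to the history, at the start of block $\min I$, the variable
$$\widetilde U_I=U_I+\theta\varepsilon\,(s_{\min I}-s_{\min I'}).$$
Here $I'$ is the parent of $I$, and the term $s_{\min I'}$ is omitted at the root. Then $\sum_{I\ni b}\widetilde U_I=W_b+\theta\varepsilon s_b$.

Compare $P_\theta$ with the law $P_0$ obtained for $\theta=0$. Given the past, the mean of $\widetilde U_I$ differs only if $I$ is the root or $s$ changes inside $I'$. The mean of an observed payoff differs only in a block that is not clean. Each difference is at most $2\varepsilon$, and there are $O((N+1)\ln T)$ of them. The chain rule gives
$$\mathrm{KL}(P_\theta\|P_0)=O\big(\varepsilon^2(\mathbb E_\theta N+1)\ln^3T\big).$$

Take $\varepsilon=c'T^{-1/3}/\ln T$ with $c'$ small. Either $\mathbb EN\ge\varepsilon T$, or Pinsker's inequality gives $\mathrm{TV}(P_1,P_{-1})\le1/2$. In both cases (8) is $\Omega(\varepsilon T)$. ∎

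## 2 Proof of Lemma 3

We first draw the two-arm seats. Let $r=\lceil V/4\rceil$, and cut a circle of length $V$ into arcs of lengths $v_i$. A uniform rotation of $r$ equally spaced points selects arms $i_1,\dots,i_r$. These are distinct, because the spacing exceeds $2$ when $r\ge2$. An independent rotation selects $j_1,\dots,j_r$.

The pairs $\{i_l,j_l\}$ with $i_l\ne j_l$ form a multigraph of maximum degree two, which splits into three matchings. Choose one of them uniformly, and keep it with probability $V/(4r)$. Call the resulting matching $Q$, which may be empty. Then
$$\mathbb P(\{i,j\}\in Q)=\frac{v_iv_j}{6V},\qquad\mathbb P(i\text{ matched})\le\frac{v_i}6,\qquad\mathbb E|Q|\le\frac V{12},\qquad|Q|<\frac V4+1 .$$

Next, draw an independent set $S$ with marginals $p$. The sums $\sum_{i\in S}(1-p_i)$ and $\sum_{i\notin S}p_i$ are equal and add up to at least $V$, so each is at least $V/2$. We seat the unmatched arms of $S$ alone, after correcting their number to $m-|Q|$ as follows.

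Suppose there are $e\ge1$ too many, so that $S$ contains $|Q|-e$ matched arms. Let $W$ be the sum of $1-p_i$ over the unmatched arms of $S$. Then
$$W\ge V/2-|Q|+e>V/4+e-1 .$$
Remove $e$ of these arms, with marginals $e(1-p_i)/W$. These marginals are at most one. For $e=1$ this is clear, and $e\ge2$ implies $V>4$ and hence $W>e$. If there are $e$ too few, we add unmatched arms from outside $S$ in the same way, with $p_i$ in place of $1-p_i$.

Arm $i$ is removed with probability at most $4(1-p_i)\mathbb E|Q|/V\le(1-p_i)/3$. Similarly, it is added with probability at most $p_i/3$. Hence its expected share $\bar s_i$ satisfies $\bar s_i\le2p_i$ and $1-\bar s_i\le2(1-p_i)$. The vector $2p-\bar s$ therefore lies in $[0,1]^k$ and has sum $m$.

With probability $1/2$ we output the seating just built. Otherwise we output $m$ one-arm seats with marginals $2p-\bar s$. The expected shares are now $p$, and each pair is a seat with probability $v_iv_j/(12V)$. Since $(Q,S)$ takes polynomially many values, $\bar s$ can be computed by enumeration. ∎
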